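\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\mtp}{{\rm MTP}_2}

\title{Association in elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By Pitt's theorem, a Gaussian vector is associated exactly when its correlations are nonnegative. We study what replaces this theorem for elliptical and transelliptical distributions, where stronger forms of positive dependence are very restrictive. We first determine all continuous elliptical families that contain an associated distribution. The criterion is an explicit condition on the tail of one margin, and if it fails then no two coordinates are even quadrant dependent. If it holds and the family is not Gaussian, association is governed, up to dimension-free constants, by the expected maximum of the Gaussian vector with the same correlations. We then prove an exact analogue of Pitt's theorem for a nonparametric class of normal scale mixtures with exponential tails: association holds if and only if every correlation is at least $1/2$. The class contains the symmetric hyperbolic distributions in every dimension $d\geq4$. We also show that every connected graph is the partial correlation graph of a non-Gaussian associated elliptical distribution.
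\end{abstract}

\maketitle

\section{Introduction}

Positive dependence constraints are a useful tool in graphical modelling \citep{fallat,luz}, and (trans)elliptical distributions are a standard way to take graphical models beyond normality \citep{vogel,liu}. The two ideas do not combine easily. \citet{rz} proved that a non-Gaussian elliptical distribution with a vanishing partial correlation is never conditionally increasing (CI). They also proved that multivariate total positivity of order two ($\mtp$) forces the density generator towards the Gaussian one as the dimension grows. They turned instead to nonnegative partial correlations, and noted that this relaxation does not give association.

Association is the common consequence of $\mtp$ and CI from which product bounds for probabilities and comparisons of aggregate risks are derived. In the Gaussian case it holds if and only if all correlations are nonnegative \citep{pitt}. This paper asks which other elliptical distributions have it. We first fix terminology.

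\begin{defn}
A random vector $W$ is \emph{associated} if $\cov(g(W),h(W))\geq0$ for all bounded Borel functions $g,h$ that are nondecreasing in each coordinate. A pair $(W_1,W_2)$ is \emph{positively quadrant dependent} (PQD) if $\P(W_1>a,W_2>b)\geq\P(W_1>a)\P(W_2>b)$ for all $a,b$.
\end{defn}

\begin{defn}
Let $d\geq 2$ and let $\Sigma=(\rho_{ij})$ be a positive definite $d\times d$ correlation matrix. We write $X\sim E(\Sigma,F)$ if $a^TX$ has distribution function $F$ whenever $a^T\Sigma a=1$. We assume that $F$ is continuous and put $\Fb=1-F$. A vector $Y$ is \emph{transelliptical} if $(f_1(Y_1),\ldots,f_d(Y_d))\sim E(\Sigma,F)$ for some strictly increasing $f_i$.
\end{defn}

Up to the location and scale of the coordinates, this covers all nondegenerate elliptical distributions with no atom at the centre. Association and PQD are unchanged by the maps $f_i$, so every result below also holds for transelliptical distributions.

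Our first result involves one property of $F$ and one functional of $\Sigma$.

\begin{defn}
We say that $F$ satisfies (T) if $\Fb>0$ everywhere and there are $1<\kappa_1<\kappa_2$ and $t_0>0$ such that
\begin{equation}\tag{T}
\Fb(\kappa_2t)\;\leq\;\Fb(t)^2\;\leq\;\Fb(\kappa_1t)\qquad\mbox{for all }t\geq t_0.
\end{equation}
The \emph{width} of $\Sigma$ is $w(\Sigma)=\E\max_iZ_i$, where $Z\sim N(0,\Sigma)$.
\end{defn}

Condition (T) holds, for instance, if $-\log\Fb$ is regularly varying with a positive index. Theorem~\ref{th:tri} shows that each non-Gaussian family behaves in one of two ways.
\begin{quote}
If (T) fails, no pair of coordinates is PQD, whatever $\Sigma$ is. If (T) holds, there are constants $0<c_F\leq C_F<\infty$ such that, in every dimension, $w(\Sigma)\leq c_F$ implies association and association implies $w(\Sigma)\leq C_F$.
\end{quote}
No density or moment is assumed. One consequence is that association, unlike CI and $\mtp$, is compatible with every connected partial correlation graph (Corollary~\ref{cor:graph}).

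Our second result, Theorem~\ref{th:half}, is exact. It applies to normal scale mixtures with exponential tails whose mixing variable is a concave function of a suitable gamma variable. The following is a special case.
\begin{quote}
Let $d\geq4$ and $\delta\geq0$. The hyperbolic distribution, with density proportional to $\exp(-\sqrt{\delta^2+x^T\Sigma^{-1}x})$, is associated if and only if $\rho_{ij}\geq1/2$ for all $i,j$.
\end{quote}
Since Kendall's tau equals $\frac2\pi\arcsin\rho_{ij}$ \citep{lindskog}, the corresponding copula is associated if and only if all its Kendall coefficients are at least $1/3$.

Earlier work on positive dependence in elliptical distributions is mostly about total positivity or about the bivariate case; see \citet{sampson}, \citet{abdous} and \citet{ansari}. It is known that a positively correlated elliptical pair, such as a Student pair, need not be PQD. \citet{koike} study the negative counterparts of these notions. Association has been characterized for stable vectors \citep{lee}, and for infinitely divisible vectors it holds when the Gaussian part is associated and the L\'evy measure is carried by the positive and negative orthants \citep{samorodnitsky,houdre}. A nonzero elliptical L\'evy measure charges every orthant, so that criterion does not apply here. We know of no earlier proof of association for a non-Gaussian elliptical distribution that does not pass through CI or $\mtp$. Our proof of Theorem~\ref{th:half} follows \citet{pitt} and \citet{houdre} in interpolating between identical and independent copies of the vector. The interpolation we use produces a second-order term with no sign, and the main work is to absorb this term without any loss in the constant.

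Section~\ref{sec:ell} collects facts on elliptical distributions. Section~\ref{sec:tri} treats general families and Section~\ref{sec:half} proves the exact criterion. Section~\ref{sec:ex} gives examples. We use $X$ for elliptical vectors, $Z$ for $N(0,\Sigma)$ vectors, and $\xi$, with or without a subscript, for independent standard Gaussian vectors in $\R^d$.

\section{Elliptical distributions}\label{sec:ell}

\subsection{Stochastic representation and association}

Fix unit vectors $u_1,\ldots,u_d\in\R^d$ with $u_i\cdot u_j=\rho_{ij}$. If $X\sim E(\Sigma,F)$ then we may write
\[
X_i=R\,u_i\cdot U,
\]
where $U$ is uniform on the unit sphere and $R>0$ is independent of $U$. The law of $X$ is determined by $\Sigma$ and $F$. By Schoenberg's theorem, if $F$ occurs in arbitrarily high dimensions then $X$ is a \emph{scale mixture of normals}: $X=\sqrt T\,Z$ with $T>0$ independent of $Z$. See \citet[Chapter 2]{fang} for these facts.

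To verify association it is enough to take $g,h$ to be indicators of increasing Borel sets. It is also enough to take them bounded and continuous \citep{esary} and hence, by mollification, smooth with bounded derivatives of all orders. In particular, association is preserved under weak limits. It implies that every pair of coordinates is PQD, and by truncation it extends to square-integrable $g,h$.

\subsection{Two inequalities}

The first inequality says that the mass of $F$ cannot increase too quickly as we move away from the origin.

\begin{lem}\label{lem:slack}
If $X\sim E(\Sigma,F)$ and $0<x<y<z$ then
\[
\Fb(x)-\Fb(y)\;\geq\;\frac{2(y-x)}{\pi z}\,\big(\Fb(y)-\Fb(z)\big).
\]
\end{lem}
\begin{proof}
Since $d\geq2$, $F$ is a mixture of laws of $r\cos\theta$ with $\theta$ uniform. It is enough to consider one such law with $r>y$. Its density is at least $1/(\pi r)$ on $(-r,r)$, so $(x,y]$ has mass at least $(y-x)/(\pi r)$. The mass of $(0,z]$ is $\frac1\pi\arcsin(\min\{z/r,1\})\leq z/(2r)$.
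\end{proof}

The second inequality controls the spread of the coordinates by a single margin.

\begin{lem}\label{lem:spread}
Let $X\sim E(\Sigma,F)$, $w=w(\Sigma)$ and $D=\max_i|X_i-X_1|$. Then $\P(D\geq14wt)\leq14\Fb(t)$ for all $t>0$.
\end{lem}
\begin{proof}
Put $\|x\|_*=\max_i|(u_i-u_1)\cdot x|$. By conditioning on $R$ and using the continuity of $F$, it is enough to show that
\begin{equation}\label{eq:sphere}
\P(\|U\|_*>14wt)\leq14\,\P(U_1>t).
\end{equation}
We have $\E U_1^2=1/d$ and $\E U_1^4\leq3/d^2$. If $t<1/(2\sqrt d)$, the Paley--Zygmund inequality gives $\P(U_1>t)\geq3/32$, and (\ref{eq:sphere}) is trivial.

Let $1/(2\sqrt d)\leq t\leq1$. Since $w\geq\E\max(Z_1,Z_i)=|u_i-u_1|/\sqrt{2\pi}$, the seminorm is $\sqrt{2\pi}\,w$-Lipschitz. Also $\E\|\xi\|_*\leq2w$ and $\E|\xi|\geq\sqrt{2d/\pi}$, so $\|U\|_*$ has a median $m\leq2\E\|U\|_*\leq4\sqrt{2\pi}\,wt$. L\'evy's isoperimetric inequality \citep[Chapter 2]{ledoux} gives
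\[
\P\big(\|U\|_*>m+\sqrt{2\pi}\,w\arcsin t\big)\leq\P(U_1>t).
\]
As $\arcsin t\leq\pi t/2$ and $\sqrt{2\pi}(4+\pi/2)<14$, this proves (\ref{eq:sphere}). The case $t>1$ follows from the case $t=1$.
\end{proof}

\section{Associated (trans)elliptical distributions}\label{sec:tri}

\subsection{Quadrant dependence and tails}

We start with the restrictions imposed by a single PQD pair.

\begin{prop}\label{prop:nec}
Let $X\sim E(\Sigma,F)$ and suppose that $(X_i,X_j)$ is PQD for some $i\neq j$. Then $F$ satisfies {\rm (T)}. If, in addition, $-\log\Fb$ is regularly varying with index $\alpha>0$, then
\begin{equation}\label{eq:nec}
\rho_{ij}\;\geq\;|1-2^{1-2/\alpha}|.
\end{equation}
\end{prop}
\begin{proof}
Write $\rho=\rho_{ij}$. Since $(X_i+X_j)/\sqrt{2+2\rho}$ has law $F$, for $t>0$ we get
\begin{equation}\label{eq:up}
\Fb(t)^2\leq\P(X_i>t,X_j>t)\leq\Fb\big(t\sqrt{2/(1+\rho)}\big).
\end{equation}
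This is the second inequality in (T). Iterating it from a small $t$ shows that $\Fb>0$ everywhere.

Now take $\kappa>\sqrt{2/(1-\rho)}$. The open set of unit vectors $x$ with $u_i\cdot x>1/\kappa$ and $u_j\cdot x<-1/\kappa$ contains $(u_i-u_j)/|u_i-u_j|$. It therefore contains $U$ with some probability $c>0$, and PQD gives
\begin{equation}\label{eq:down}
c\,\Fb(\kappa t)\leq c\,\P(R>\kappa t)\leq\P(X_i>t,X_j<-t)\leq\Fb(t)^2.
\end{equation}
Hence $\Fb(\kappa^2t)\leq c^{-3}\Fb(t)^4\leq\Fb(t)^2$ for large $t$, which proves (T).

In the regularly varying case, take logarithms in (\ref{eq:up}) and (\ref{eq:down}) and let $t\to\infty$. This gives $(2/(1+\rho))^{\alpha/2}\leq2\leq(2/(1-\rho))^{\alpha/2}$, which is (\ref{eq:nec}).
\end{proof}

\subsection{The general criterion}

Our first main result shows that (T) is the only obstruction coming from $F$.

\begin{thm}\label{th:tri}
Let $F$ be a non-Gaussian margin of an elliptical distribution.
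\begin{enumerate}
\item[(i)] If $F$ does not satisfy {\rm (T)}, then no $X\sim E(\Sigma,F)$ has a PQD pair of distinct coordinates.
\item[(ii)] If $F$ satisfies {\rm (T)}, there are $0<c_F\leq C_F<\infty$, depending only on $F$, such that for every $d$ and every $X\sim E(\Sigma,F)$
\[
w(\Sigma)\leq c_F\quad\Longrightarrow\quad X\mbox{ is associated}\quad\Longrightarrow\quad w(\Sigma)\leq C_F.
\]
For a scale mixture $X=\sqrt T\,Z$ one can take $C_F^2=\E T/\var(\sqrt T)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) is contained in Proposition~\ref{prop:nec}. Assume (T) and write $w=w(\Sigma)$.

\emph{The second implication.} If $F$ is not a scale mixture of normals then $d$ is bounded in terms of $F$, and so is $w\leq\sqrt{2\log d}$. Otherwise $X=\sqrt T\,Z$ with $T$ not constant, and all moments are finite by (T). The variables $\max_iZ_i$ and $\min_iZ_i$ have means $w$ and $-w$. By the Gaussian Poincar\'e inequality their variances are at most one. If $X$ is associated then
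\[
0\leq\cov(\max_iX_i,\min_iX_i)\leq(1-w^2)\,\E T+w^2(\E\sqrt T)^2=\E T-w^2\var(\sqrt T).
\]

\emph{The first implication.} Let $A,B\subset\R^d$ be increasing Borel sets, neither of them empty or equal to $\R^d$. Let $a=\inf\{t:(t,\ldots,t)\in A\}$, which is finite, and define $b$ from $B$ in the same way. With $D$ as in Lemma~\ref{lem:spread}, monotonicity gives
\begin{equation}\label{eq:sandwich}
\{X_1-D>a\}\;\subseteq\;\{X\in A\}\;\subseteq\;\{X_1+D\geq a\},
\end{equation}
and likewise for $B$. Writing $\P(A)$ for $\P(X\in A)$, we must show that
\[
\Gamma:=\P(A\cap B)-\P(A)\P(B)=\P(A)\P(B^c)-\P(A\cap B^c)
\]
is nonnegative. Replacing $(A,B)$ by $(-A^c,-B^c)$ preserves $\Gamma$ and changes the signs of $a$ and $b$. After exchanging the sets if necessary, we may therefore assume that $a\geq|b|$.

We may take $\kappa_1\leq2$. Fix $\delta\in(0,1/7)$ such that $\kappa:=(1+\delta)/(1-3\delta)<\kappa_1$, and assume that $w\leq\delta/(28\kappa_2^2)$. By Lemma~\ref{lem:spread} and (T), for $a\geq t_0$,
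\begin{equation}\label{eq:eta}
\eta:=\P(D\geq\delta a)\leq14\Fb(2\kappa_2^2a)\leq14\Fb(2a)^4.
\end{equation}
In the three cases below, $a_0\geq 2t_0$ is a large constant depending only on $F$.

\emph{Case 1: $a\geq a_0$ and $b\leq(1-2\delta)a$.} If $X\in A\cap B^c$ then $2D\geq a-b\geq2\delta a$, so $\P(A\cap B^c)\leq\eta$. By (\ref{eq:sandwich}) and $b\geq-a$, both $\P(A)$ and $\P(B^c)$ are at least $\Fb(2a)-\eta$. Thus $\Gamma\geq0$ by (\ref{eq:eta}), provided that $a_0$ is large.

\emph{Case 2: $a\geq a_0$ and $b>(1-2\delta)a$.} Put $t=(1-3\delta)a$. By (\ref{eq:sandwich}), $\P(A)$ and $\P(B)$ are at most $\Fb(t)+\eta$, while $\P(A\cap B)\geq\Fb(\kappa t)-\eta$. Apply Lemma~\ref{lem:slack} at the points $\kappa t<\kappa_1t<\kappa_1\kappa_2t$. Since $\Fb(\kappa_1\kappa_2t)\leq\Fb(\kappa_1t)^2\leq\Fb(\kappa_1t)/2$, we obtain
\[
\Fb(\kappa t)\geq(1+c)\Fb(\kappa_1t)\geq\Fb(t)^2+c\,\Fb(2a),\qquad c=\frac{\kappa_1-\kappa}{\pi\kappa_1\kappa_2}.
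\]
Hence $\Gamma\geq c\,\Fb(2a)-3\eta$, which is nonnegative if $a_0$ is large.

\emph{Case 3: $a\leq a_0$.} For $\epsilon\in(0,1]$ let $\eta'=\P(D\geq\epsilon)$. Both $\P(A)$ and $\P(B^c)$ are at least $\Fb(a_0+1)-\eta'$. Since $b\leq a$, the event $X\in A\cap B^c$ forces $|X_1-a|\leq D$. Therefore
\[
\P(A\cap B^c)\leq\sup_x\P(|X_1-x|\leq\epsilon)+\eta'.
\]
By the uniform continuity of $F$, choose $\epsilon$ so that the supremum is at most $\Fb(a_0+1)^2/2$. Lemma~\ref{lem:spread} gives $\eta'\leq14\Fb(\epsilon/(14w))$. So $\Gamma\geq0$ once $w$ is below a constant that depends only on $F$.
\end{proof}

In a fixed dimension the theorem gives the following equivalence.

\begin{cor}\label{cor:equiv}
Let $F$ be the margin of a $d$-dimensional elliptical distribution. Within the family of $d$-dimensional distributions $E(\Sigma,F)$, the following are equivalent:
\begin{enumerate}
\item[(a)] some member has a PQD pair of distinct coordinates;
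\item[(b)] some member is associated;
\item[(c)] for some $\rho_0<1$, every member with $\min_{ij}\rho_{ij}\geq\rho_0$ is associated;
\item[(d)] $F$ satisfies {\rm (T)}.
\end{enumerate}
\end{cor}
\begin{proof}
The Gaussian family has all four properties. For the others use Theorem~\ref{th:tri} and the bound $w(\Sigma)=\E\max_i(Z_i-Z_1)\leq2\sqrt{(1-\min_{ij}\rho_{ij})\log d}$.
\end{proof}

\subsection{Partial correlation graphs}

The partial correlation graph of $E(\Sigma,F)$ joins $i\neq j$ when $(\Sigma^{-1})_{ij}\neq0$. For non-Gaussian $F$, the CI property forces this graph to be complete \citep{rz}. Association only forces it to be connected.

\begin{cor}\label{cor:graph}
Let $F$ be a non-Gaussian margin of a $d$-dimensional elliptical distribution, and suppose that $F$ satisfies {\rm (T)}. A graph on $d$ vertices is the partial correlation graph of an associated $X\sim E(\Sigma,F)$ if and only if it is connected. In that case all partial correlations can be chosen nonnegative.
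\end{cor}
\begin{proof}
Let $L$ be the Laplacian of a connected graph and let $\Sigma$ be the correlation matrix of $(L+\epsilon I)^{-1}$. It has the required graph and nonnegative partial correlations. As $\epsilon\to0$, every entry of $\epsilon(L+\epsilon I)^{-1}$ tends to $1/d$. So all $\rho_{ij}\to1$ and Corollary~\ref{cor:equiv} applies.

If the graph is disconnected then some $\rho_{ij}=0$. An uncorrelated PQD pair is independent \citep{lehmann}, and an elliptical pair with independent coordinates is Gaussian \citep[Lemma 5]{kelker}.
\end{proof}

\section{Characterization of association for exponential tails}\label{sec:half}

For $\alpha=1$ the lower bound (\ref{eq:nec}) equals $1/2$. Our second main result shows that this bound is attained by a large class of scale mixtures. Throughout this section
\[
k=\tfrac12\max\{d+1,5\},
\]
and $G,G'$ are independent variables with the gamma density $\gamma(v)=v^{k-1}e^{-v}/\Gamma(k)$.

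\begin{thm}\label{th:half}
Let $X=\sqrt T\,Z$, where $T=\varphi(G)$ is independent of $Z\sim N(0,\Sigma)$ and $\varphi:(0,\infty)\to(0,\infty)$ is concave and nondecreasing. If $\rho_{ij}\geq1/2$ for all $i,j$, then $X$ is associated. If moreover $\lim_{v\to\infty}\varphi(v)/v>0$, then
\[
X\mbox{ is associated}\iff\mbox{all pairs are PQD}\iff\min_{ij}\rho_{ij}\geq\tfrac12.
\]
\end{thm}

The hypothesis on $T$ says that it precedes $G$ in the convex transform order of \citet{zwet}. We prove three lemmas first. We write $\partial_s,\partial_1,\partial_2$ for derivatives with respect to $(s,t_1,t_2)\in[0,\infty)^3$.

\subsection{An interpolation formula}

Let $\zeta$ be a standard complex Gaussian variable, with $\E|\zeta|^2=1$. For $s,y\geq0$ define
\[
n_k(s,y)=\Gamma(k)^{-2}\,\E\big|\sqrt y+\sqrt s\,\zeta\big|^{2k-2},\qquad m(s,y)=n_k(s,y)-n_k(0,y).
\]
Then $n_k(0,y)=y^{k-1}/\Gamma(k)^2$ and $n_k(s,0)=s^{k-1}/\Gamma(k)$.

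\begin{lem}\label{lem:interp}
\begin{enumerate}
\item[(i)] The functions $n_k$ and $m$, their first derivatives, and $m/s$ are bounded by polynomials.
\item[(ii)] For $s,y>0$ we have $m>0$. The ratios $M=s\,\partial_sm/m$ and $J=y\,\partial_ym/m$ are nonnegative and satisfy
\begin{equation}\label{eq:MJ}
\frac{2M}a+\frac Jb\;\geq\;\frac{k+1/2}{a+b}\qquad\mbox{for all }a,b>0.
\end{equation}
\item[(iii)] If $\Phi(s,t_1,t_2)$ is smooth with bounded first and second derivatives, then
\begin{multline*}
\E\Phi(G,0,0)-\E\Phi(0,G,G')\\
=\int e^{-s-t_1-t_2}\,n_k(s,t_1t_2)\,(\partial_1\partial_2+\partial_s-\partial_1-\partial_2)\Phi\;ds\,dt_1dt_2.
\end{multline*}
\end{enumerate}
\end{lem}
\begin{proof}
The function $n_k(s,|z|^2)$ is obtained by applying the planar heat semigroup $e^{s\Delta/4}$ to $|z|^{2k-2}/\Gamma(k)^2$. On functions of $y=|z|^2$ the operator $\Delta/4$ acts as $\partial_y(y\partial_y)$. Hence
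\begin{equation}\label{eq:heat}
\partial_sn_k=\partial_y(y\,\partial_yn_k)=n_{k-1}.
\end{equation}
Since $2k-4\geq1$, the function $\E|a+b\zeta|^{2k-4}$ is convex and even in each of the real variables $a,b$. So $n_{k-1}$ is nondecreasing in $s$ and in $y$. Integrating (\ref{eq:heat}) gives $0\leq\partial_yn_k\leq n_{k-1}$ and
\[
m(s,y)=\int_0^sn_{k-1}(s',y)\,ds'\leq s\,n_{k-1}(s,y).
\]
This proves (i) and shows that $m>0$, $M\geq1$ and $J\geq0$.

As $m$ is homogeneous of degree $k-1$, we have $M+J=k-1\geq3/2$. By the Cauchy--Schwarz inequality,
\[
(a+b)\Big(\frac{2M}a+\frac Jb\Big)\geq(\sqrt{2M}+\sqrt J)^2=k-1+M+2\sqrt{2MJ}.
\]
If $M\geq3/2$ this gives (\ref{eq:MJ}). Otherwise $J\geq3/2-M$ and $3/2-M\in(0,1/2]$, so $2\sqrt{2MJ}\geq3/2-M$ and (\ref{eq:MJ}) follows again.

For (iii), put $\Theta=e^{-s-t_1-t_2}\Phi$ and $n=n_k(s,t_1t_2)$. The integrand equals $n\,(\partial_1\partial_2+\partial_s)\Theta$. By (\ref{eq:heat}), $\partial_1\partial_2n=\partial_sn$. Also $\partial_1n=0$ when $t_2=0$, and $n$ does not depend on $t_2$ when $t_1=0$. Integration by parts therefore leaves only the boundary terms
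\[
\int n_k(s,0)\Theta(s,0,0)\,ds-\int n_k(0,t_1t_2)\Theta(0,t_1,t_2)\,dt_1dt_2.
\]
These are the two expectations in the statement.
\end{proof}

\subsection{Two Gaussian estimates}

Let $p_t$ be the density of $N(0,2tI_d)$.

\begin{lem}\label{lem:kernel}
Let $\Psi$ be smooth and convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi'(0)=c>0$. Then for $x\neq0$
\[
\sqrt c\int_0^\infty\gamma(\Psi(t))\,|\nabla p_t(x)|\,dt\;\leq\;\int_0^\infty\Psi'(t)\,\gamma(\Psi(t))\,p_t(x)\,dt.
\]
\end{lem}
\begin{proof}
Put $r=|x|$ and $b(t)=r(4\pi t^3)^{-1/2}e^{-r^2/4t}$. Then $|\nabla p_t(x)|=\frac12(4\pi t)^{-(d-1)/2}b(t)$. We also have the first passage decomposition
\[
(4\pi t)^{-1/2}e^{-r^2/4t}=\int_0^tb(t')\,\big(4\pi(t-t')\big)^{-1/2}dt',
\]
since both sides have Laplace transform $e^{-r\sqrt\lambda}/(2\sqrt\lambda)$. The function $\ell(t)=(4\pi t)^{-(d-1)/2}\Psi(t)^{k-1}/\Gamma(k)$ is nondecreasing, because $\Psi(t)/t$ is nondecreasing and $k-1\geq(d-1)/2$. The right-hand side of the claim equals
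\[
\int_0^\infty b(t')\int_{t'}^\infty\frac{\ell(t)\,\Psi'(t)\,e^{-\Psi(t)}}{\sqrt{4\pi(t-t')}}\,dt\,dt'.
\]
Use $\ell(t)\geq\ell(t')$ and substitute $y=\Psi(t)-\Psi(t')\geq c\,(t-t')$. The inner integral is at least
\[
\ell(t')e^{-\Psi(t')}\int_0^\infty e^{-y}\sqrt{\frac c{4\pi y}}\,dy=\frac{\sqrt c}2\,\ell(t')e^{-\Psi(t')}.
\]
Integrating this against $b$ gives the left-hand side.
\end{proof}

Let $g,h$ be smooth, bounded and nondecreasing, with bounded derivatives of all orders. From now on we compose them with $x\mapsto(u_1\cdot x,\ldots,u_d\cdot x)$ and keep the same names. Then
\[
\nabla g=\sum_ig_iu_i,\qquad\nabla h=\sum_jh_ju_j,\qquad\mbox{with smooth }g_i,h_j\geq0.
\]
For $l=1,2$ let $W_l=\sqrt{2s}\,\xi_0+\sqrt{2t_l}\,\xi_l$, and define the following functions of $(s,t_1,t_2)$:
\[
H_{ij}=\E\,g_i(W_1)h_j(W_2)\geq0,\qquad\Lambda=\E\,\Delta g(W_1)\Delta h(W_2).
\]
For functions of $(x,y)\in\R^d\times\R^d$ write $\nabla_+=\nabla_x+\nabla_y$ and $\Delta_+=\nabla_+\cdot\nabla_+$. By the heat equation, applying $\partial_1$, $\partial_2$ or $\partial_s$ to the expectation of a function of $(W_1,W_2)$ amounts to applying $\Delta_x$, $\Delta_y$ or $\Delta_+$, respectively, to that function.

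\begin{lem}\label{lem:local}
Let $s,t_1,t_2>0$, $\tau=t_1t_2/(t_1+t_2)$ and $\nu=s+\tau$. Then
\[
\Lambda\;\geq\;-\sum_{ij}\Big[\frac12\,\partial_s+\frac{\rho_{ij}}2(\partial_1+\partial_2)+\frac{(1-\rho_{ij})d+2\rho_{ij}}{4\nu}\Big]H_{ij}.
\]
\end{lem}
\begin{proof}
Expanding both sides verifies the operator identity
\[
\Delta_x\Delta_y=(\nabla_x\cdot\nabla_+)(\nabla_y\cdot\nabla_+)-\tfrac12(\nabla_x\cdot\nabla_y)(\Delta_x+\Delta_y+\Delta_+).
\]
Apply it to $g(x)h(y)$ and integrate against the density $q$ of $(W_1,W_2)$. This gives
\begin{multline*}
\Lambda=\sum_{ij}\int g_i(x)h_j(y)\,(u_i\cdot\nabla_+)(u_j\cdot\nabla_+)q\;dx\,dy\\
-\sum_{ij}\frac{\rho_{ij}}2(\partial_1+\partial_2+\partial_s)H_{ij}.
\end{multline*}
We have $q(x,y)=p_{t_1+t_2}(x-y)\,p_\nu(\bar x)$, where $\bar x=(t_2x+t_1y)/(t_1+t_2)$. With $z=\bar x/(2\nu)$ it follows that
\[
(u_i\cdot\nabla_+)(u_j\cdot\nabla_+)q=\Big((u_i\cdot z)(u_j\cdot z)-\frac{\rho_{ij}}{2\nu}\Big)q,\qquad|z|^2q=\Delta_+q+\frac d{2\nu}\,q.
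\]
Moreover $(u_i\cdot z)(u_j\cdot z)\geq-\frac14((u_i-u_j)\cdot z)^2\geq-\frac12(1-\rho_{ij})|z|^2$. As $g_ih_j\geq0$, the $(i,j)$ integral above is at least
\[
-\frac{1-\rho_{ij}}2\Big(\partial_s+\frac d{2\nu}\Big)H_{ij}-\frac{\rho_{ij}}{2\nu}H_{ij}.
\]
Collecting terms proves the lemma.
\end{proof}

\subsection{The threshold}

\begin{proof}[Proof of Theorem~\ref{th:half}]
Suppose that all $\rho_{ij}\geq1/2$. Any admissible $\varphi$ is a pointwise limit of smooth, concave, strictly increasing functions that are linear near $0$ and affine near infinity. Association passes to weak limits, so we may assume that $\varphi$ has this form. Then $\psi=\varphi^{-1}$ is smooth and convex, $\psi(0)=0$, and $\psi'$ is bounded away from zero and infinity. After rescaling $X$, it is enough to prove that
\[
I:=\cov\big(g(\sqrt{2T}\,\xi),h(\sqrt{2T}\,\xi)\big)\geq0.
\]

\emph{Step 1: a covariance formula.} Let $\Phi(s,t_1,t_2)=\E\,g(W_1)h(W_2)$. With $T'=\varphi(G')$ we have $I=\E\Phi(T,0,0)-\E\Phi(0,T,T')$, and
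\[
\partial_1\partial_2\Phi=\Lambda,\qquad(\partial_s-\partial_1-\partial_2)\Phi=2\sum_{ij}\rho_{ij}H_{ij}.
\]
Introduce new coordinates $\tilde s=\psi(s)$ and $\tilde t_l=\psi(s+t_l)-\psi(s)$, and put $c_0=\psi'(s)$ and $c_l=\psi'(s+t_l)$. The Jacobian of this change is $c_0c_1c_2$. In the new coordinates, the operators $\partial_1\partial_2$ and $\partial_s-\partial_1-\partial_2$ are the old ones divided by $c_1c_2$ and by $c_0$, respectively. Applying Lemma~\ref{lem:interp}(iii) in the new coordinates and changing back gives
\begin{equation}\label{eq:cov}
I=\int e^{-\tilde s-\tilde t_1-\tilde t_2}\,n_k(\tilde s,\tilde t_1\tilde t_2)\Big[2c_1c_2\sum_{ij}\rho_{ij}H_{ij}+c_0\Lambda\Big]ds\,dt_1dt_2.
\end{equation}
Write $I=I_0+I_1$ according to the splitting $n_k(\tilde s,y)=n_k(0,y)+m(\tilde s,y)$. We show that both parts are nonnegative.

\emph{Step 2: $I_0\geq0$.} The weight in $I_0$ is $e^{-\tilde s}\gamma(\tilde t_1)\gamma(\tilde t_2)$. Fix $s$, let $\Psi(t)=\psi(s+t)-\psi(s)$, and define
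\[
V_0=\int_0^\infty\gamma(\Psi(t))\,p_t\,dt,\qquad V=\int_0^\infty\Psi'(t)\gamma(\Psi(t))\,p_t\,dt.
\]
Given $\xi_0$, the vectors $W_1$ and $W_2$ are independent. So the integral over $t_1,t_2$ equals $e^{-\tilde s}$ times the expectation, at the point $\sqrt{2s}\,\xi_0$, of
\begin{equation}\label{eq:I0}
2\sum_{ij}\rho_{ij}(V*g_i)(V*h_j)+c_0\,(V_0*\Delta g)(V_0*\Delta h).
\end{equation}
Now $|p_t*\Delta g|=|\sum_i(u_i\cdot\nabla p_t)*g_i|\leq\sum_i|\nabla p_t|*g_i$. Lemma~\ref{lem:kernel} then gives $\sqrt{c_0}\,|V_0*\Delta g|\leq\sum_iV*g_i$, and the same holds for $h$. Hence (\ref{eq:I0}) is at least $\sum_{ij}(2\rho_{ij}-1)(V*g_i)(V*h_j)\geq0$.

\emph{Step 3: $I_1\geq0$.} Put $Q=c_0\,e^{-\tilde s-\tilde t_1-\tilde t_2}\,m(\tilde s,\tilde t_1\tilde t_2)$, so that
\[
I_1=\int Q\Big[\frac{2c_1c_2}{c_0}\sum_{ij}\rho_{ij}H_{ij}+\Lambda\Big]ds\,dt_1dt_2.
\]
Insert the bound of Lemma~\ref{lem:local} and integrate by parts once in each derivative term. All integrals converge absolutely by Lemma~\ref{lem:interp}(i). The boundary terms at infinity vanish. Those at $s=0$, $t_1=0$ and $t_2=0$ are nonnegative multiples of integrals of $QH_{ij}\geq0$. Therefore $I_1\geq\sum_{ij}\int QH_{ij}\,\beta(\rho_{ij})$, where
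\[
\beta(\rho)=\frac{2\rho\,c_1c_2}{c_0}+\frac12\,\partial_s\log Q+\frac\rho2(\partial_1+\partial_2)\log Q-\frac{(1-\rho)d+2\rho}{4\nu}.
\]
It remains to show that $\beta(\rho)\geq0$ for $\rho\geq1/2$.

Convexity of $\psi$ gives $c_l\geq c_0$, $\tilde s\leq c_0s$ and $\tilde t_l\leq c_lt_l$. With $M$ and $J$ evaluated at $(\tilde s,\tilde t_1\tilde t_2)$, we get
\begin{align*}
\partial_l\log Q&=-c_l+\frac{c_lJ}{\tilde t_l}\;\geq\;-c_l+\frac J{t_l},\\
\partial_s\log Q&=\frac{\psi''(s)}{c_0}+c_0-c_1-c_2+\frac{c_0M}{\tilde s}+\sum_{l=1}^2\frac{(c_l-c_0)J}{\tilde t_l}\\
&\geq\;c_0-c_1-c_2+\frac Ms.
\end{align*}
The slope of the affine function $\beta$ is thus at least
\[
\frac{2c_1c_2}{c_0}-\frac{c_1+c_2}2+\frac{d-2}{4\nu}\;\geq\;0.
\]
At $\rho=1/2$, using $1/t_1+1/t_2=1/\tau$,
\[
4\beta(\tfrac12)\;\geq\;\Big[\frac{4c_1c_2}{c_0}+2c_0-3c_1-3c_2\Big]+\Big[\frac{2M}s+\frac J\tau-\frac{d/2+1}{s+\tau}\Big].
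\]
If we write $c_l=c_0(1+x_l)$ with $x_l\geq0$, the first bracket is $c_0(x_1+x_2+4x_1x_2)\geq0$. The second bracket is nonnegative by (\ref{eq:MJ}), since $k+1/2\geq d/2+1$. This proves that $X$ is associated.

\emph{Step 4: the converse.} Return to a general $\varphi$, and suppose that $\varphi(v)/v\to b>0$. Then $-\log\P(T>v)\sim v/b$. The moment generating function $\E e^{\theta X_1}=\E e^{\theta^2T/2}$ is finite for $0<\theta<\sqrt{2/b}$. On the other hand, $\Fb(t)\geq\P(T>v)\P(Z_1>t/\sqrt v)$ with $v=t\sqrt{b/2}$. These two bounds give $-\log\Fb(t)\sim t\sqrt{2/b}$. By Proposition~\ref{prop:nec} with $\alpha=1$, every PQD pair has $\rho_{ij}\geq1/2$.
\end{proof}

\subsection{Generalized hyperbolic distributions}

The symmetric generalized hyperbolic distribution with index $\lambda>0$ \citep{bn} is the law of $\sqrt T\,Z$, where $T$ has density proportional to
\[
v^{\lambda-1}\exp(-\chi/v-\omega v),\qquad\chi\geq0,\quad\omega>0.
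\]
The case $\chi=0$ is the variance-gamma distribution. The case $\lambda=(d+1)/2$, $\omega=1/2$, $\chi=\delta^2/2$ is the hyperbolic distribution of the Introduction.

\begin{cor}\label{cor:gh}
A $d$-dimensional symmetric generalized hyperbolic distribution with $\lambda\geq\frac12\max\{d+1,5\}$ is associated if and only if $\rho_{ij}\geq1/2$ for all $i,j$.
\end{cor}
\begin{proof}
Let $F_T,F_G$ be the distribution functions of $T,G$, and let $\psi=F_G^{-1}\circ F_T$. Then $T$ has the law of $\psi^{-1}(G)$, and comparing tails gives $\psi(v)/v\to\omega$. By Theorem~\ref{th:half} it is enough to show that $\psi$ is convex.

Suppose it is not. Raising a suitable chord slightly, we find $a>0$ and $v_0\in\R$ such that $\psi(v)-a(v-v_0)$ has signs $-,+,-$ at three increasing positive points. The function $F_T(v)-F_G(a(v-v_0))$ has the same signs there and vanishes at $\pm\infty$. So its derivative has signs $-,+,-,+$ at points $y_1<y_2<y_3<y_4$, where necessarily $y_1>v_0$ and $y_2>0$. On $v>\max(0,v_0)$ this derivative has the sign of the logarithm $L$ of the ratio of the two densities. Direct calculation gives
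\[
v^3L''(v)=-(\lambda-k)v-2\chi+(k-1)\,v_0\,\frac{v(2v-v_0)}{(v-v_0)^2}.
\]
If $v_0\leq0$ then $L$ is concave, which contradicts the signs at $y_2,y_3,y_4$. If $v_0>0$, the last fraction equals $2+3v_0/(v-v_0)+v_0^2/(v-v_0)^2$, so $v^3L''$ is decreasing. But the signs $-,+,-,+$ of $L$ force $L''$ to be negative at one point and positive at a later one. This is again a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{ex}
Condition (T) fails for the Student, Cauchy and non-Gaussian stable margins, whose tails are polynomial. It also fails for margins with bounded support. The corresponding copulas are never associated, however close the correlations are to one. Condition (T) holds for the Laplace and normal inverse Gaussian margins. Consider these two families with a common correlation $\rho\geq0$. Then $w(\Sigma)$ is of order $\sqrt{(1-\rho)\log d}$. By Theorem~\ref{th:tri}, association holds when $(1-\rho)\log d$ is small and fails when it is large. In particular, association of all margins of a fixed dimension does not imply association of the whole vector, in contrast with the Gaussian case.
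\end{ex}

\begin{ex}\label{ex:vg}
Some restriction on $\lambda$ is needed in Corollary~\ref{cor:gh}. For the variance-gamma distribution, the inequality $\Gamma(\lambda+1)^2\geq(\lambda+\frac14)\Gamma(\lambda+\frac12)^2$ of \citet{watson} gives $\E T/\var(\sqrt T)\leq4\lambda+1$. If all correlations equal $1/2$ then $w(\Sigma)^2\sim\log d$. By Theorem~\ref{th:tri}, association at this correlation requires $\lambda\geq(\frac14-o(1))\log d$.
\end{ex}

Our last example is the exponential power family, with density proportional to $\exp(-(x^T\Sigma^{-1}x)^{\alpha/2})$. \citet{rz} showed that it has $\mtp$ members only if $|1-2/\alpha|<1/(d-1)$. For association there is no such dependence on the dimension.

\begin{prop}\label{prop:power}
In every dimension, the exponential power distribution with exponent $\alpha>0$ is associated if
\[
\min_{ij}\arcsin\rho_{ij}\;\geq\;2\arcsin\frac{|\alpha-2|}{\alpha+2}.
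\]
It is not associated if $\min_{ij}\rho_{ij}<|1-2^{1-2/\alpha}|$.
\end{prop}
\begin{proof}
The second claim is (\ref{eq:nec}), since $-\log\Fb(t)\sim t^\alpha$. For the first we may assume that $\alpha\neq2$. Let $r$ be the increasing function for which $r(|\xi|)$ has the law of $R$. We claim that $xr'(x)/r(x)$ lies between $1$ and $2/\alpha$.

Take $c\in\{1,2/\alpha\}$ and $b>0$. Up to an additive constant, the log-ratio of the densities of $R$ and $b|\xi|^c$ is $b'x^2-x^\alpha$ if $c=1$, and $d(1-\alpha/2)\log x+b'x^\alpha$ if $c=2/\alpha$, for some constant $b'$. In both cases it has at most one critical point, so the densities agree at most twice. By Rolle's theorem the distribution functions agree at most once in $(0,\infty)$. Thus $r(x)/x^c$ takes each value at most once and is monotone. Since $r(x)$ is of order $x$ at zero and of order $x^{2/\alpha}$ at infinity, the two monotonicities have opposite directions. This proves the claim.

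The map $S(x)=r(|x|)x/|x|$ sends $\xi$ to a vector with the law of $RU$. Its Jacobian is symmetric, with eigenvalues $r'(|x|)$ and $r(|x|)/|x|$, so its condition number is at most $\max\{\alpha/2,2/\alpha\}$. By the Kantorovich inequality it turns any vector by an angle of at most $\theta=\arcsin(|\alpha-2|/(\alpha+2))$.

Let $g,h$ be as in Section~\ref{sec:half} and let $\rho=\min_{ij}\rho_{ij}\geq0$. For all $x,y$,
\[
\nabla g(x)\cdot\nabla h(y)\geq\rho\sum_ig_i(x)\sum_jh_j(y)\geq\rho\,|\nabla g(x)|\,|\nabla h(y)|.
\]
Any nonzero gradients of $g\circ S$ and $h\circ S$ therefore make an angle of at most $\arccos\rho+2\theta\leq\pi/2$. The Gaussian covariance formula underlying Pitt's theorem \citep[see][]{houdre} now gives
\begin{multline*}
\cov\big(g(S(\xi_1)),h(S(\xi_1))\big)\\
=\int_0^1\E\,\nabla(g\circ S)(\xi_1)\cdot\nabla(h\circ S)\big(t\xi_1+\sqrt{1-t^2}\,\xi_2\big)\,dt\;\geq\;0.\qedhere
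\end{multline*}
\end{proof}

As $\alpha\to2$, both bounds on the correlations are of order $|\alpha-2|$ and their ratio tends to $\log2$. Pitt's theorem is thus stable within this family, uniformly in the dimension.

\section{Discussion}

The impossibility results for $\mtp$ and CI might suggest that classical positive dependence has little to offer in non-Gaussian elliptical graphical models. For association this is true only of the families that fail (T), which include the Student distributions. Every other non-Gaussian family supports association on each connected graph. The relevant constraints are on the marginal correlations, and they cannot be expressed by signs alone.

Several questions remain open. The constants $c_F$ and $C_F$ in Theorem~\ref{th:tri} do not match. Corollary~\ref{cor:gh} does not cover the hyperbolic distribution in dimensions two and three. The smallest variance-gamma index for which the threshold $1/2$ is valid lies between the orders $\log d$ and $d$, and we do not know its growth. Finally, we conjecture that the exponential power distribution is associated exactly when all $\rho_{ij}\geq|1-2^{1-2/\alpha}|$. For $\alpha=2$ this is Pitt's theorem, and for $\alpha=1$ and $d\geq4$ it follows from Corollary~\ref{cor:gh}.

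\end{document}
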